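# The Exact Rate–MSE Trade-off of Additive Intermittent Encryption in the Long-Word Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how many bits a sensor must encrypt to hold an eavesdropper's mean squared error (MSE) at a prescribed level. The plant is linear Gaussian, the sensor runs a steady-state Kalman filter, and the cipher is ideal. The strategies are additive: a public packet is affine in the current innovation but may depend arbitrarily on the past. Encrypted messages consist of $b$-bit words. For stable plants, as $b\to\infty$ and the user's loss vanishes, the largest time-averaged MSE attainable with $\beta$ encrypted bits per step is shown to be given by a convex determinant program. An orthogonal filter whose state is rounded and encrypted periodically attains this value, and nonlinear additive masks cannot exceed it. The initial slope of the trade-off is proportional to a squared $H_\infty$ norm. When the innovation model is controllable, the open-loop MSE is reached exactly at $\beta=\log_2(1/|\det A|)$. If public packets are exact, the same trade-off is attained with no loss to the user. It then also governs the stable modes of an unstable plant, whose unstable modes require no additional rate.

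## I. Introduction

A sensor that reports to a remote estimator over a wireless link also reports to anyone within range. Encryption prevents this leakage but consumes scarce resources, so much work seeks to encrypt as little as possible. Encryption moments are scheduled in [1], and only some components of linearly transformed data are encrypted in [2]. Hu *et al.* [3] combine these ideas for Kalman innovations and measure the consumption as frequency times dimension. They show that one encryption can suffice for an unstable plant. For a stable plant, one encryption has no lasting effect in their scheme, and the eavesdropper's loss is proportional to the encryption frequency. The recent work [4] protects prescribed directions of unstable plants.

Other mechanisms alter the public packets themselves. A linear transformation is combined with artificial noise in [5], and Gaussian masks are optimized for information leakage under a distortion constraint in [6]. Closest to the present paper are the state-secrecy codes of Tsiamis, Gatsis and Pappas [7]. These linear transformations with memory drive the eavesdropper to the open-loop MSE even for a stable plant, and [7] notes that one encrypted packet is enough to start the process.

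Memory therefore appears to make secrecy free. However, the encrypted packet in [7] is an exact real vector, and the decoder is unstable. As [3, Sec. IV-B] observes for unstable plants, an unstable decoder amplifies rounding errors and must be reset by further encrypted messages. This raises a question that, to our knowledge, has not been studied: *if encrypted numbers have finitely many digits and the transformation may have memory, what MSE does a given encryption consumption buy?*

We answer it for all strategies whose public packets are affine in the current innovation, under Assumption 1 below. The contributions are as follows.

- For stable systems, in the limit of long words and vanishing user loss, the optimal excess MSE of the eavesdropper at $\beta$ encrypted bits per step is the value $D(\beta)$ of a convex program. The upper bound covers nonlinear, non-Gaussian and time-varying masks (Theorem 1). A time-invariant filter of order at most $n$ attains it (Theorem 2). The strategies of [3] attain zero in the same limit.
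- The saturation point and initial slope of $D$ are found exactly, together with a closed form for scalar plants (Theorem 3).
- For arbitrary $A$ and exact public packets, a lossless strategy attains the trade-off on the stable modes and makes the MSE diverge in every unstable direction. Full protection costs $\sum_{|\lambda_i(A)|<1}\log_2(1/|\lambda_i(A)|)$ bits per step in the same limit (Theorem 4).

The last formula mirrors the data-rate theorem [8], which sums over the unstable eigenvalues. Some underlying ideas come from other problems. An unstable recursion reveals the digits of its initial state at a fixed rate in feedback coding [9]. Determinant programs in error covariances arise in sequential rate-distortion theory [10], and orthogonal filters are standard in rational approximation [11].

**Notations:** $[X,Y]$ and $[X;Y]$ are horizontal and vertical concatenations. We write $\rho(\cdot)$, $\mathrm{Tr}(\cdot)$ and $(\cdot)^\dagger$ for the spectral radius, trace and pseudoinverse, and $\|\cdot\|$ for the Euclidean or spectral norm. Matrix inequalities refer to the semidefinite order. The minimum error covariance is $\mathrm{Err}(x|\mathcal G)\triangleq\mathrm{Cov}(x-\mathbb E[x|\mathcal G])$. Entropy $\mathbb H$, differential entropy $h$ and mutual information $\mathbb I$ are in nats.

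## II. Preliminary

### A. System Description

As in [3], the plant is
$$x_k=Ax_{k-1}+Bw_{k-1},\qquad z_k=Cx_k+v_k, \tag{1}$$
where $x_k\in\mathbb R^n$. The noises are white Gaussian with positive definite covariances, and are independent of each other and of $x_0$. The pair $(A,B)$ is stabilizable and $(C,A)$ is detectable.

The sensor computes the Kalman estimate $\xi_k\triangleq\mathbb E[x_k|z_{1:k}]$ and the innovation $\varepsilon_k\triangleq z_k-CA\xi_{k-1}$. Let $K^s$ and $P^s_+$ be the steady-state gain and filtering error covariance.

**Assumption 1.** $x_0\sim\mathcal N(0,P^s_+)$, and $(A,K^s)$ is controllable.

The first condition starts the filter in its steady state. The second is a normalization, because $\xi_k$ stays in the reachable subspace of $(A,K^s)$. If it fails, $A$ should be replaced throughout by its restriction to that subspace.

Factor $\mathrm{Cov}(K^s\varepsilon_k)=\Gamma\Gamma^T$ with $\Gamma\in\mathbb R^{n\times p}$ of full column rank, and let $e_k\triangleq\Gamma^\dagger K^s\varepsilon_k$. The $e_k$ are independent $\mathcal N(0,I_p)$ vectors, and
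$$\xi_k=A\xi_{k-1}+\Gamma e_k,\qquad \xi_0=0. \tag{2}$$
When $\rho(A)<1$, let $\Sigma>0$ be the solution of $\Sigma=A\Sigma A^T+\Gamma\Gamma^T$.

### B. Additive Encryption Scheme

At each moment $k\ge0$, the sensor encrypts a message $u_k$ consisting of $\bar m_k\ge0$ words of $b$ bits. A finite pre-shared secret is counted in $u_0$. At each moment $k\ge1$, it also publishes a packet $(S_k,y_k)$ with
$$y_k=S_k\varepsilon_k+g_k. \tag{3}$$
All these quantities are measurable functions of $\varepsilon_{1:k}$ and of a private random seed independent of the plant.

The cipher is ideal, so the eavesdropper knows the strategy and $\mathcal I_k\triangleq\{S_j,y_j\}_{1\le j\le k}$. The user forms an estimate $\hat\xi_k=\chi_k(\mathcal I_k,u_{0:k})$, where $\chi_k$ is any measurable function and $\hat\xi_0=0$.

**Definition 1.** A strategy is *additive* if $\varepsilon_k$ is independent of $(S_k,g_k,\mathcal I_{k-1},u_{0:k-1})$ for every $k\geq1$.

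This holds whenever $S_k$ and the mask $g_k$ depend only on the seed and on past measurements. The content and timing of the encrypted messages are unrestricted.

*Remark 1:* The strategies of [3] are additive with $g_k=0$, once their encrypted components are rounded to $b$ bits. The state-secrecy code $y_k=\xi_k-L\xi_{k-1}$ is additive with $g_k=(A-L)\xi_{k-1}$. Any causal linear filtering of the measurements, with independent artificial noise added, is also additive.

*Remark 2:* The vector $\varepsilon_k-\mathrm{Cov}(\varepsilon_k,e_k)e_k$ is independent of $e_k$, and its contribution to (3) can be absorbed into $g_k$. Hence (3) and Definition 1 also hold with $e_k$ in place of $\varepsilon_k$, with a coefficient matrix determined by $S_k$. The same applies to any standard Gaussian vector that is a fixed linear function of $\varepsilon_k$.

### C. Intermittent Strategies

Let $P_k\triangleq\mathrm{Err}(\xi_k|\mathcal I_k)$ and $\eta_k\triangleq\mathbb E\|\hat\xi_k-\xi_k\|^2$. The Kalman error $x_k-\xi_k$ is independent of $\varepsilon_{1:k}$ and the seed. The MSEs of the eavesdropper and the user for $x_k$ are therefore $\mathrm{Tr}(P^s_+)+\mathrm{Tr}(P_k)$ and $\mathrm{Tr}(P^s_+)+\eta_k$. Define
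$$\mathcal J\triangleq\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\mathrm{Tr}(P_k),\quad 
\eta\triangleq\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\eta_k,\quad 
\mu\triangleq\limsup_{N\to\infty}\frac1N\sum_{k=0}^N\mathbb E[\bar m_k].$$
Here $\mu$ is the encryption consumption of [3], and $b\mu$ is the number of encrypted bits per step.

**Definition 2.** A family of additive strategies indexed by $b$ has *rate* $\beta<\infty$ if $\limsup_{b\to\infty}b\mu\le\beta$ and $\lim_{b\to\infty}\eta=0$.

Such a family is intermittent, since $\mu=O(1/b)$. The problem is to maximize $\limsup_{b\to\infty}\mathcal J$ over all families of rate $\beta$.

## III. Main Results

Assumption 1 is in force throughout. For $\rho(A)<1$ and $\beta\ge0$, put $V\triangleq[A,\Gamma]$ and define
$$
\begin{aligned}
D(\beta)\triangleq\max_{P,X}\ &\mathrm{Tr}(P)\\
\text{s.t. }\ &P=VXV^T,\quad 0\le X\le\mathrm{diag}(P,I_p),\quad \det(I-X_{22})\ge4^{-\beta},
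\end{aligned} \tag{4}
$$
where $X_{22}$ is the lower right $p\times p$ block of $X$. The program is convex because $\ln\det$ is concave. Three lemmas are needed.

**Lemma 1 (Stam's inequality [12], [13]).** Let $f$ be a smooth positive density on $\mathbb R^p$ with finite second moment and finite Fisher matrix $\mathsf J=\int f\,\nabla\ln f\,(\nabla\ln f)^T$. Then $h(f)\ge h_0-\frac12\ln\det\mathsf J$, where $h_0$ is the entropy of $\mathcal N(0,I_p)$.

**Lemma 2.** Let $\rho(A)<1$.

1. The maximum in (4) is attained, and every feasible $P$ satisfies $P\le\Sigma$. The function $D$ is nondecreasing, concave and subadditive, and $\lim_{\beta\downarrow0}D(\beta)=D(0)=0$.
2. Let $P$ be optimal, with rank $r$. There exist $Z\in\mathbb R^{n\times r}$, $F\in\mathbb R^{r\times r}$ and $G\in\mathbb R^{r\times p}$ (empty if $r=0$) such that $\rho(F)<1$ and
$$FF^T+GG^T=I,\quad |\det F|\ge2^{-\beta},\quad Z=AZF^T+\Gamma G^T,\quad ZZ^T=P. \tag{5}$$

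**Proof:** See Appendix A. $\square$

The next lemma shows that a packet which hides an innovation from the eavesdropper, while conveying it to the user, must disclose part of the user's secret.

**Lemma 3.** Let $e\sim\mathcal N(0,I_p)$ be independent of $(u,\mathcal W,g)$, where $u$ is discrete. Let $y=Se+g$, where $S$ is a function of $\mathcal W$. For a measurable function $\phi$, put
$$M\triangleq\mathrm{Cov}(\mathbb E[e|\mathcal W,y]),\qquad d\triangleq\mathbb E\min\{1,\|\phi(u,\mathcal W,y)-e\|^2\}.$$
Then, for all $\tau>0$ and $a\ge1$,
$$\mathbb I(u;y|\mathcal W)\ge-\tfrac12\ln\det(M+\tau^{-2}I)-2a^2\exp(a^2/2)\,d-2\kappa(\tau,a), \tag{6}$$
where $\kappa(\tau,a)\triangleq\mathbb E[\|\tilde e\|^2\mathbf 1\{\|\tilde e\|>a\}]$ for $\tilde e\sim\mathcal N(0,(1+\tau^2)I_p)$.

**Proof:** See Appendix B. $\square$

### A. General Additive Strategies

**Theorem 1:** Consider the system (1) with $\rho(A)<1$. For every $\epsilon>0$ there is a $\delta>0$, depending only on $(A,\Gamma,\epsilon)$, such that every additive strategy with $\mu\le\delta$ and $\eta\le\delta$, of any word length $b$, satisfies
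$$\mathcal J\le D(b\mu)+\epsilon .$$

**Proof:** 1) We first obtain the linear constraints of (4). Let $X_k\triangleq\mathrm{Err}([\xi_{k-1};e_k]\,|\,\mathcal I_k)$. Since $e_k$ is independent of $(\xi_{k-1},\mathcal I_{k-1})$, the error covariance of the same vector given $\mathcal I_{k-1}$ is $\mathrm{diag}(P_{k-1},I)$. Hence
$$P_k=VX_kV^T,\qquad 0\le X_k\le\mathrm{diag}(P_{k-1},I),\qquad P_k\le\Sigma .$$
Choose a sequence of horizons $N$ along which the time averages of $(P_k,X_k)$ converge to a pair $(P,X)$ with $\mathrm{Tr}(P)=\mathcal J$. This pair satisfies the first two constraints of (4). Moreover, $M_k\triangleq\mathrm{Cov}(\mathbb E[e_k|\mathcal I_k])$ equals $I-X_{k,22}$, so its averages converge to $M\triangleq I-X_{22}$.

2) Next we bound the total disclosure of the secrets. A nonnegative integer variable with mean $x$ has entropy at most $\psi(x)\triangleq(1+x)\ln(1+x)-x\ln x$. Thus
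$$\mathbb H(u_k)\le b\,\mathbb E[\bar m_k]\ln2+\psi(\mathbb E[\bar m_k]).$$
The chain rule gives
$$\mathbb H(u_{0:N-1})\ge\mathbb I(u_{0:N-1};\mathcal I_N)\ge\sum_{k=1}^N\mathbb I(u_{0:k-1};y_k|\mathcal I_{k-1},S_k).$$
Since $\psi$ is increasing and concave,
$$\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\mathbb I(u_{0:k-1};y_k|\mathcal I_{k-1},S_k)\le b\mu\ln2+\psi(\mu). \tag{7}$$

3) At most moments the user can recover $e_k$ without $u_k$. Define
$$\phi_k\triangleq\Gamma^\dagger\big(\chi_k(\mathcal I_k,u_{0:k-1},\emptyset)-A\hat\xi_{k-1}\big),$$
where $\emptyset$ is the empty message. On the event $\bar m_k=0$, (2) gives
$$\phi_k-e_k=\Gamma^\dagger\big((\hat\xi_k-\xi_k)-A(\hat\xi_{k-1}-\xi_{k-1})\big).$$
The complementary event has probability at most $\mathbb E[\bar m_k]$. Therefore $d_k\triangleq\mathbb E\min\{1,\|\phi_k-e_k\|^2\}$ satisfies
$$\limsup_{N\to\infty}\frac1N\sum_{k=1}^Nd_k\le\mu+c_0\eta,\qquad c_0\triangleq2\|\Gamma^\dagger\|^2(1+\|A\|^2). \tag{8}$$

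4) By Remark 2, Lemma 3 applies with $u=u_{0:k-1}$, $\mathcal W=(\mathcal I_{k-1},S_k)$ and $\phi=\phi_k$. Average (6) over $k$, and use (7), (8) and the convexity of $-\ln\det$. This yields
$$-\tfrac12\ln\det(M+\tau^{-2}I)\le b\mu\ln2+\Lambda,$$
where
$$\Lambda\triangleq\psi(\mu)+2a^2\exp(a^2/2)(\mu+c_0\eta)+2\kappa(\tau,a).$$
Let $\theta\triangleq1/(1+\tau^{-2})$, so that $I-\theta X_{22}=\theta(M+\tau^{-2}I)$. Then $(\theta P,\theta X)$ is feasible for (4) at the rate $b\mu+\beta'$, where $\beta'\ln2=\Lambda+\frac p2\ln(1/\theta)$. By Lemma 2,
$$\mathcal J\le D(b\mu)+D(\beta')+(1-\theta)\mathrm{Tr}(\Sigma).$$
Choose first $\tau$ large, then $a$ large, and finally $\delta$ small. The last two terms then sum to at most $\epsilon$. $\square$

### B. Orthogonal Intermittent Strategy

Take $(Z,F,G)$ from Lemma 2. The rows of $[F,G]$ are orthonormal, so they can be completed to an orthogonal matrix by rows $[H,J]$. The sensor draws a private $s_0\sim\mathcal N(0,I_r)$, computes
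$$\begin{bmatrix}s_k\\y_k\end{bmatrix}=\begin{bmatrix}F&G\\H&J\end{bmatrix}\begin{bmatrix}s_{k-1}\\e_k\end{bmatrix}, \tag{9}$$
and publishes $y_k$. This is additive with $g_k=Hs_{k-1}$. By orthogonality, (9) is equivalent to
$$s_{k-1}=F^Ts_k+H^Ty_k,\qquad e_k=G^Ts_k+J^Ty_k. \tag{10}$$

Decoding propagates $s_k$ through the unstable matrix $\Phi\triangleq F^{-T}$. We reset each mode of $\Phi$ at its own frequency. Choose a real invertible matrix $[\Theta_1;\cdots;\Theta_q]$ with $\Theta_i\Phi=\Phi_i\Theta_i$, where all eigenvalues of $\Phi_i\in\mathbb R^{r_i\times r_i}$ have the same modulus $2^{\alpha_i}$. By Lemma 2,
$$\alpha_i>0,\qquad\sum_ir_i\alpha_i=\log_2|\det\Phi|\le\beta. \tag{11}$$

Fix a number $t\in(0,b)$ of guard bits and set $L_i\triangleq\lceil(b-t)/\alpha_i\rceil$. Let $\mathcal Q_b$ round each coordinate to the nearest midpoint of the $2^b$ equal cells of $[-b,b]$. Whenever $L_i$ divides $k\ge0$, the sensor encrypts $\mathcal Q_b(\Theta_is_k)$.

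The user computes $\hat s_k=\Phi(\hat s_{k-1}-H^Ty_k)$ and overwrites the block $\Theta_i\hat s_k$ whenever an encrypted value for it arrives. It then sets
$$\hat\xi_k=A\hat\xi_{k-1}+\Gamma(G^T\hat s_k+J^Ty_k).$$

**Theorem 2:** Consider the system (1) with $\rho(A)<1$, and let $\beta>0$. The orthogonal intermittent strategy has the following properties.

1. $\mu\le\beta/(b-t)$.
2. $\sup_k\eta_k\le c\,b^{2n+2}4^{-t}$, where $c$ does not depend on $b$ or $t$.
3. $\lim_{k\to\infty}\mathrm{Tr}(P_k)=D(\beta)$.

If $\mathcal Q_b(y_k)$ is published and used in place of $y_k$, statements 1 and 2 remain true and $\liminf_{k}\mathrm{Tr}(P_k)\ge D(\beta)$.

**Proof:** 1) We have $\mu=\sum_ir_i/L_i$, so the claim follows from (11).

2) We treat exact and rounded packets together. Below, $c$ denotes constants independent of $b$, $t$ and $k$.

The map $(s_0,e_{1:k})\mapsto(s_k,y_{1:k})$ is a composition of orthogonal maps, so $(s_k,y_{1:k})$ is a standard Gaussian vector. Each rounded number is therefore Gaussian with a fixed variance. Its rounding error is at most $b2^{-b}$ inside $[-b,b]$, and at most the modulus of the number outside. By the Gaussian tail bound, the root mean square error is at most $cb2^{-b}$.

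At any moment, at most $L_i-1<(b-t)/\alpha_i$ steps have passed since block $i$ was reset. Thus $\Theta_i(\hat s_k-s_k)$ is a sum of at most $L_i\le cb$ terms. Each term is a rounding error multiplied by a fixed matrix and by some $\Phi_i^j$ with $j\le L_i-1$. The Jordan form gives
$$\|\Phi_i^j\|\le c(j+1)^{n-1}2^{\alpha_ij}\le cb^{n-1}2^{b-t}.$$
Hence $\hat s_k-s_k$ has root mean square at most $cb^{n+1}2^{-t}$. By (10), (2) and $\rho(A)<1$, the same holds for $\hat\xi_k-\xi_k$.

3) Define $Z_0=0$ and $Z_k=AZ_{k-1}F^T+\Gamma G^T$. Substituting (10) into (2) gives
$$\xi_k-Z_ks_k=A(\xi_{k-1}-Z_{k-1}s_{k-1})+(AZ_{k-1}H^T+\Gamma J^T)y_k. \tag{12}$$
So $\xi_k-Z_ks_k$ is a function of $y_{1:k}$, whereas $s_k$ is standard Gaussian and independent of $y_{1:k}$. It follows that $P_k=Z_kZ_k^T$. By (5), $Z-Z_k=A^kZ(F^T)^k\to0$, and hence $P_k\to P$. Rounding the public packets can only increase $P_k$. $\square$

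Together, the two theorems solve the problem of Section II-C.

**Corollary 1:** Let $\rho(A)<1$.

1. For $\beta>0$, the maximum of $\limsup_{b\to\infty}\mathcal J$ over all families of additive strategies of rate $\beta$ is $D(\beta)$.
2. Every additive strategy with $\mu=\eta=0$ has $\mathcal J=0$.

**Proof:** Apply Theorem 1 with arbitrarily small $\epsilon$, noting that $D$ is continuous by Lemma 2. For attainment in statement 1, take $t=\sqrt b$ in Theorem 2. $\square$

To describe the shape of $D$, define $\gamma(\varrho)\triangleq\max_{|\lambda|=\varrho}\|(\lambda I-A)^{-1}\Gamma\|$ for $\varrho\ge1$. Thus $\gamma(1)$ is the $H_\infty$ norm of (2), and $\mathrm{Tr}(\Sigma)$ is its squared $H_2$ norm.

**Theorem 3:** Consider the system (1) with $\rho(A)<1$.

1. The open-loop value $D(\beta)=\mathrm{Tr}(\Sigma)$ is reached if and only if $2^{-\beta}\le|\det A|$.
2. For all $\beta\ge0$,
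$$(4^\beta-1)\,\gamma^2(2^\beta)\le D(\beta)\le(2\ln2)\,\beta\,\gamma^2(1).$$
In particular, $\lim_{\beta\downarrow0}D(\beta)/\beta=(2\ln2)\gamma^2(1)$.
3. If $n=1$ and $2^{-\beta}\ge|A|$, then
$$D(\beta)=\Gamma^2\,\frac{4^\beta-1}{(2^\beta-|A|)^2}. \tag{13}$$

**Proof:** See Appendix C. $\square$

### C. Lossless Intermittent Strategy

Now let $A$ be arbitrary. Choose coordinates in which $A=\mathrm{diag}(A_-,A_+)$ and $\Gamma=[\Gamma_-;\Gamma_+]$, where $\rho(A_-)<1$ and all eigenvalues of $A_+$ have modulus at least one. Either block may be absent.

Let $P_k^-$ and $P_k^+$ be the corresponding diagonal blocks of $P_k$, and define $\mathcal J_-$ as $\mathcal J$ with $P_k^-$ in place of $P_k$. Write $\Gamma_-=\tilde\Gamma\Pi$, where $\tilde\Gamma$ has full column rank and $\Pi\Pi^T=I$. Let $D_-$ be the value of (4) for $(A_-,\tilde\Gamma)$.

**Theorem 4:** Consider the system (1) with exact real-valued public packets, and let $\beta>0$.

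1. Every family of additive strategies of rate $\beta$ satisfies $\limsup_{b\to\infty}\mathcal J_-\le D_-(\beta)$.
2. There is a family of rate $\beta$ with $\lim_{b\to\infty}\mathcal J_-=D_-(\beta)$ in which every strategy satisfies $\hat\xi_k=\xi_k$ for all $k$ and $\lim_{k\to\infty}\lambda_{\min}(P_k^+)=\infty$.

Consequently, the infimum of the rates at which $\mathcal J_-$ can approach its open-loop value while the MSE diverges in every unstable direction is
$$\beta^*=\sum_{|\lambda_i(A)|<1}\log_2\frac1{|\lambda_i(A)|}. \tag{14}$$
If $A$ is singular, no finite rate suffices.

**Proof:** See Appendix D. $\square$

## IV. Discussion on Practical Issues

### A. Differences from earlier strategies

For stable plants, equations (85) and (87) of [3] give $\mathcal J\le\mu\,\mathrm{Tr}(\Sigma)$ for the memoryless strategies. Those strategies reach the open-loop value only at encryption frequency one. For invertible $A$, Theorem 2 reaches it with $\mu\le\beta^*/(b-t)$.

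At $\beta=\beta^*$, Appendix C shows that $F=Z^{-1}AZ$. Hence $Z\Phi Z^{-1}=\Sigma A^{-T}\Sigma^{-1}$, which is the weighting matrix of [7, Eq. (18)]. At this endpoint, the public filter is thus an innovation form of the state-secrecy code. The present results add its exact bit cost, its optimality among additive strategies, and the optimal filters for all smaller budgets.

Corollary 1 also reconciles [3] and [7]. The failure of a single encryption for stable plants [3, Theorem 5] persists under arbitrary memory and nonlinear additive masks, provided that the message is finite and $\eta=0$. The success of a single encryption in [7] relies on infinitely many digits.

### B. Rounding errors and scope

Theorem 2 allows every transmitted number to be rounded. The internal arithmetic of the sensor and the user is modeled as exact. Theorem 1 covers public packets rounded by an unsaturated quantizer with subtractive dither, because that rounding error is independent of the signal [14] and can be included in $g_k$. It does not cover arbitrary nonlinear quantization of public packets. It also makes no claim when words are encrypted at a nonvanishing frequency.

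Some structural restriction is unavoidable. Multiplying all innovations by one secret sign makes the eavesdropper's conditional mean zero, as in the mirroring scheme of [15]. That scheme is not additive, and it reveals $\xi_k$ up to sign.

Finally, the eavesdropper may process the public packets without computational limits. A pseudorandom mask is therefore credited only with the bits of its seed.

## V. Examples

The following values are evaluated from the formulas above. Consider a scalar plant with $A=0.98$, for which $\beta^*\approx0.0291$ bits per step. Take $b=64$ and $t=24$. The table compares (13) with the memoryless strategy of [3] at the same encryption period.

| $\beta/\beta^*$ | Steps per encrypted word | $\mathcal J/\Sigma$, orthogonal | $\mathcal J/\Sigma$, memoryless |
|---|---|---|---|
| 0.1 | 13724 | 0.33 | $7.3\times10^{-5}$ |
| 0.5 | 2745 | 0.89 | $3.6\times10^{-4}$ |
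| 1 | 1373 | 1 | $7.3\times10^{-4}$ |

For a sampled stable plant $A=\exp(A_c\Delta t)$, formula (14) gives $-\mathrm{Tr}(A_c)/\ln2$ bits per second, whatever the sampling period. The stable mass-spring system of [3, Sec. V] has $\mathrm{Tr}(A_c)=-2$. About $2.89$ encrypted bits per second therefore suffice in the long-word limit, and this figure does not depend on the spring constants.

## VI. Conclusion

The trade-off between encrypted bits and the eavesdropper's MSE was determined for additive intermittent strategies, in the limit of long words and vanishing user loss. For stable plants it is given by the convex program (4) and attained by an orthogonal filter with periodically encrypted modes. With exact public packets, unstable modes add no rate, and the cost of full protection is the volume contraction rate (14) of the stable modes.

## Appendix

### A. Proof of Lemma 2

1) The pair $(0,0)$ is feasible. Every feasible $P$ satisfies $P\le APA^T+\Gamma\Gamma^T$, and iteration gives $P\le\Sigma$. The feasible sets are therefore compact, and they increase with $\beta$. The constraints are jointly convex in $(P,X,\beta)$, so $D$ is concave.

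At $\beta=0$ we have $X_{22}=0$. Hence $P\le APA^T$, and so $P=0$. The feasible set at $0$ is the intersection of those at $\beta>0$, so compactness gives $D(\beta)\to0$ as $\beta\downarrow0$. A concave function on $[0,\infty)$ vanishing at $0$ is subadditive.

2) Let $(P,X)$ be optimal. Write $P=ZZ^T$ with $Z$ of full column rank, and let $T\triangleq\mathrm{diag}(Z,I)$. Since $0\le X\le TT^T$, we have $X=TYT^T$ with $0\le Y\le I$ and $Y_{22}=X_{22}$. Define
$$\Psi\triangleq Z^\dagger VT,\qquad[F_0,G]\triangleq\Psi Y.$$
Then
$$AZF_0^T+\Gamma G^T=VTY\Psi^T=P(Z^\dagger)^T=Z. \tag{15}$$
Since $\Psi Y\Psi^T=I$, the matrix $\Psi Y^{1/2}$ has orthonormal rows. Hence
$$[F_0,G]^T[F_0,G]=Y\Psi^T\Psi Y\le Y\le I.$$
It follows that $G^TG\le X_{22}$, so $\det(I-GG^T)=\det(I-G^TG)\ge4^{-\beta}$. It also follows that $F_0F_0^T\le I-GG^T$. Thus $E\triangleq(I-GG^T)^{1/2}$ is invertible, and $U\triangleq E^{-1}F_0$ satisfies $\|U\|\le1$.

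We now use optimality to replace $U$ by an orthogonal matrix. We have $[F_0,G]=[E,G]\,\mathrm{diag}(U,I)$, and $[E,G]$ has orthonormal rows. Therefore
$$Y'\triangleq[F_0,G]^T[F_0,G]+\mathrm{diag}(I-U^TU,0)$$
satisfies $0\le Y'\le I$ and $Y'_{22}=G^TG$. Put $X'\triangleq TY'T^T$. By (15),
$$P'\triangleq VX'V^T=P+AZ(I-U^TU)Z^TA^T\ge P.$$
Since $X'\le\mathrm{diag}(P,I)\le\mathrm{diag}(P',I)$, the pair $(P',X')$ is feasible. Optimality forces $P'=P$, which means that $U$ is an isometry on the range of $Z^TA^T$.

Extend this isometry to an orthogonal matrix $\tilde U$, and set $F\triangleq E\tilde U$. Then $FF^T=I-GG^T$ and $AZF^T=AZF_0^T$. This proves (5).

Finally, suppose that $F^Tv=\lambda v$ with $v\neq0$ and $|\lambda|\ge1$. The identity $FF^T+GG^T=I$ gives $|\lambda|=1$ and $G^Tv=0$. Then (5) gives $Zv=\lambda AZv$ with $Zv\ne0$, contradicting $\rho(A)<1$. $\square$

### B. Proof of Lemma 3

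Let $\nu\sim\mathcal N(0,I_p)$ be independent of all other variables, and define
$$\tilde e\triangleq e+\tau\nu,\qquad\tilde y\triangleq y+\tau S\nu=S\tilde e+g,\qquad\zeta\triangleq\frac{\nu-\tau e}{1+\tau^2}.$$
Then $\zeta\sim\mathcal N(0,I/(1+\tau^2))$ is independent of $(\tilde e,u,\mathcal W,g)$, and
$$\nu=\frac{\tau}{1+\tau^2}\,\tilde e+\zeta. \tag{16}$$
Given $\mathcal W$, the pairs $(y,\nu)$ and $(\tilde y,\nu)$ determine each other. Therefore
$$\mathbb I(u;y|\mathcal W)=\mathbb I(u;\tilde y,\nu|\mathcal W)\ge h(\nu|\mathcal W,\tilde y)-h(\nu|u,\mathcal W,\tilde y). \tag{17}$$
Both entropies lie between $h(\zeta)$ and $h_0$, so they are finite.

Consider the first entropy. By (16), the conditional density $f$ of $\nu$ given $(\mathcal W,\tilde y)$ is a Gaussian convolution. Differentiating under the integral gives
$$\nabla\ln f(\nu)=-(1+\tau^2)\,\mathbb E[\zeta|\mathcal W,\tilde y,\nu]=\tau\,\mathbb E[e|\mathcal W,y]-\nu.$$
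The two terms on the right are independent, so the expected Fisher matrix is $I+\tau^2M$. Lemma 1 and Jensen's inequality yield
$$h(\nu|\mathcal W,\tilde y)\ge h_0-\tfrac12\ln\det(I+\tau^2M). \tag{18}$$

For the second entropy, let $\hat e$ be the projection of $\phi(u,\mathcal W,\tilde y)$ onto the centered ball of radius $a$. Put $\sigma^2\triangleq\mathbb E\|\hat e-\tilde e\|^2$. By (16), the estimate $\tau\hat e/(1+\tau^2)$ of $\nu$ has MSE at most $(p+\sigma^2)/(1+\tau^2)$. The Gaussian maximum-entropy bound gives
$$h(\nu|u,\mathcal W,\tilde y)\le h_0+\frac p2\ln\frac{1+\sigma^2/p}{1+\tau^2}\le h_0-\frac p2\ln\tau^2+\frac{\sigma^2}2. \tag{19}$$

It remains to bound $\sigma^2$. If $\|\tilde e\|>a$, then $\|\hat e-\tilde e\|^2\le4\|\tilde e\|^2$. If $\|\tilde e\|\le a$, then
$$\|\hat e-\tilde e\|^2\le4a^2\min\{1,\|\phi(u,\mathcal W,S\tilde e+g)-\tilde e\|^2\}.$$
On this ball, the density of $\tilde e$ is at most $\exp(a^2/2)$ times that of $e$. Each of these two vectors is independent of $(u,\mathcal W,g)$, so
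$$\sigma^2\le4a^2\exp(a^2/2)\,d+4\kappa(\tau,a).$$
Combining this with (17)–(19) proves (6). $\square$

### C. Proof of Theorem 3

1) For any square factorization $\Sigma=ZZ^T$, the matrix $\Psi=Z^{-1}[AZ,\Gamma]$ has orthonormal rows. Let $T=\mathrm{diag}(Z,I)$ and $X=T\Psi^T\Psi T^T$. Then $VXV^T=\Sigma$, $0\le X\le\mathrm{diag}(\Sigma,I)$, and
$$\det(I-X_{22})=\frac{\det(\Sigma-\Gamma\Gamma^T)}{\det\Sigma}=(\det A)^2.$$
This proves sufficiency.

Conversely, $D(\beta)=\mathrm{Tr}(\Sigma)$ forces the optimal $P$ to equal $\Sigma$. With $(Z,F,G)$ from Lemma 2, equation (5) gives $\Psi[F,G]^T=I$. Both $\Psi$ and $[F,G]$ have orthonormal rows, so they are equal. Hence $F=Z^{-1}AZ$ and $|\det A|=|\det F|\ge2^{-\beta}$.

2) The system (2), with output $\xi_k$, has $H_\infty$ norm $\gamma(1)$. For each $\bar\gamma>\gamma(1)$, the bounded real lemma [16] provides $Y\ge0$ with
$$V^T(I+Y)V\le\mathrm{diag}(Y,\bar\gamma^2I).$$
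Multiply by a feasible $X$, take traces, and use $X_{11}\le P$. This gives
$$\mathrm{Tr}(P)\le\bar\gamma^2\,\mathrm{Tr}(X_{22})\le-\bar\gamma^2\ln\det(I-X_{22})\le(2\ln2)\beta\bar\gamma^2.$$
Letting $\bar\gamma\downarrow\gamma(1)$ proves the upper bound.

For the lower bound, take $|\lambda|=2^\beta$ and a unit vector $v\in\mathbb C^p$. Put $\zeta=(\lambda I-A)^{-1}\Gamma v$ and $\theta=1-4^{-\beta}$, and define
$$X=\theta\,\mathrm{Re}([\zeta;v][\zeta;v]^H),\qquad P=\theta4^\beta\,\mathrm{Re}(\zeta\zeta^H).$$
Since $V[\zeta;v]=\lambda\zeta$, we have $P=VXV^T$. For real vectors $a_1,a_2$, the Cauchy–Schwarz inequality gives
$$\theta|a_1^T\zeta+a_2^Tv|^2\le(4^{-\beta}+\theta)\big(\theta4^\beta|a_1^T\zeta|^2+\|a_2\|^2\big)=a_1^TPa_1+\|a_2\|^2.$$
Thus $0\le X\le\mathrm{diag}(P,I)$. Also, $\det(I-X_{22})\ge1-\mathrm{Tr}(X_{22})=4^{-\beta}$. The pair is therefore feasible, with $\mathrm{Tr}(P)=(4^\beta-1)\|\zeta\|^2$. Maximizing over $\lambda$ and $v$ proves the lower bound. The limit follows from the continuity of $\gamma$.

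3) For $\beta>0$, statement 2 gives $D(\beta)>0$, so $r=1$. By (5),
$$D(\beta)=\frac{\Gamma^2(1-F^2)}{(1-AF)^2}\le\frac{\Gamma^2(1-f^2)}{(1-|A|f)^2},\qquad f\triangleq|F|\ge2^{-\beta}.$$
The derivative of the last expression in $f$ has the sign of $|A|-f$. On $[2^{-\beta},1]$ it is therefore largest at $f=2^{-\beta}$, where it equals the right-hand side of (13). The lower bound in statement 2 has the same value. The case $\beta=0$ is immediate. $\square$

### D. Proof of Theorem 4

1) The stable block obeys $\xi^-_k=A_-\xi^-_{k-1}+\tilde\Gamma(\Pi e_k)$, and $(A_-,\tilde\Gamma)$ is controllable. By Remark 2, the proof of Theorem 1 applies with $\Pi e_k$ in place of $e_k$.

2) Take $(Z,F,G)$ from Lemma 2 for $(A_-,\tilde\Gamma)$, and replace $G$ by $G\Pi$. Then (5) holds for $(A_-,\Gamma_-)$. Complete $[F,G]$ as in (9), and let $\Phi=F^{-T}$.

*Construction.* Divide time into frames of $L+n$ steps, where $L=b^2$. Each frame uses fresh independent randomness. Draw $\sigma$ from $\mathcal N(0,I_r)$ conditioned on $\|\sigma\|\le b$. Let $\ell$ be the point of the grid $b^{-1}\mathbb Z^r$ nearest to $\Phi^L\sigma$.

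During the first $L$ steps of the frame, run (9) from $s_0=\Phi^{-L}\ell$. During the last $n$ steps, publish $y_k=e_k+g_k$, where the $g_k$ are independent and uniform on $\{-1,1\}^p$. The point $\ell$ and these $np$ signs are encrypted at the moment before the frame begins. The strategy is additive, and the user recovers every $e_k$ exactly.

*Rate.* Since $\|\Phi^{-1}\|\le1$, the grid cell of every possible $\ell$ lies in the image under $\Phi^L$ of the ball of radius $b+\sqrt r$. Comparing volumes, $\ell$ takes at most $|\det\Phi|^L(2b(b+\sqrt r))^r$ values. A fixed-length message of $\beta L+O(\log b)$ bits per frame therefore suffices. After padding it to whole words, $b\mu\le\beta+O(1/b)$.

*Stable modes.* Number the first steps of a frame by $j=1,\dots,L$, and put $\Delta_j\triangleq\Phi^j(\sigma-s_0)$ for $0\le j\le L$. Then $\Delta_{j-1}=F^T\Delta_j$ and $\|\Delta_L\|^2\le r/b^2$. By (5), $\|G^T\Delta_j\|^2=\|\Delta_j\|^2-\|\Delta_{j-1}\|^2$. Hence
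$$\max_j\|\Delta_j\|^2\le r/b^2,\qquad\sum_{j=1}^L\|G^T\Delta_j\|^2\le r/b^2. \tag{20}$$

The variables $s'_j\triangleq s_j+\Delta_j$ and $e'_j\triangleq e_j+G^T\Delta_j$ satisfy (10) with the same $y_j$ and with $s'_0=\sigma$. Given $\sigma$, the vector $e'_{1:j}$ is a shifted standard Gaussian. By (20), the relative entropy of $(\sigma,e'_{1:j})$ with respect to the standard Gaussian law is at most
$$\epsilon_b\triangleq-\ln\Pr(\|\mathcal N(0,I_r)\|\le b)+\frac r{2b^2},$$
which tends to zero. The same bound holds for its orthogonal image $(s'_j,y_{1:j})$.

Let $C_j\triangleq\mathrm{Err}(s'_j|y_{1:j})$. The chain rule for relative entropy and the Gaussian maximum-entropy bound give
$$\epsilon_b\ge\tfrac r2\ln(2\pi)+\tfrac12\mathbb E\|s'_j\|^2-h(s'_j|y_{1:j})\ge\tfrac12\big(\mathrm{Tr}(C_j)-\ln\det C_j-r\big).$$
Thus $C_j\to I$ as $b\to\infty$, uniformly in $j\le L$. By (20), $\mathrm{Err}(s_j|y_{1:j})\to I$ uniformly as well.

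The identity (12), applied to $(A_-,\Gamma_-)$, shows that the current frame contributes $Z_js_j$ plus a function of $y_{1:j}$ to $\xi^-$. Frames are independent, so their error covariances add. At step $j$ of any frame,
$$P_k^-\ge Z_j\,\mathrm{Err}(s_j|y_{1:j})\,Z_j^T.$$
Since $Z_j\to Z$ and $L\to\infty$, averaging over a frame gives $\liminf_{b}\mathcal J_-\ge D_-(\beta)$. Statement 1 gives the reverse inequality.

*Unstable modes.* For each of the last $n$ steps of a frame, $(e_k,y_k)$ is independent of all other pairs $(e_j,y_j)$. The eavesdropper's error covariance for this $e_k$ therefore remains $c_1I$ forever, for an absolute constant $c_1>0$. Controllability gives
$$\Omega\triangleq\sum_{j=0}^{n-1}A_+^j\Gamma_+\Gamma_+^T(A_+^j)^T>0.$$
Write $k=N(L+n)+j$ with $0\le j<L+n$, and let $\bar A\triangleq A_+^{L+n}$. Then
$$P_k^+\ge c_1A_+^j\Big(\sum_{i=0}^{N-1}\bar A^i\Omega(\bar A^i)^T\Big)(A_+^j)^T.$$
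For $v\ne0$, the sequence $(\bar A^T)^iv$ does not tend to zero, because $\bar A$ has no eigenvalue in the open unit disc. The quadratic form of the sum thus increases to infinity in every direction, and by compactness it does so uniformly on the unit sphere. The finitely many matrices $A_+^j$ are invertible, so $\lambda_{\min}(P_k^+)\to\infty$.

Finally, (14) follows by applying statement 1 of Theorem 3 to $(A_-,\tilde\Gamma)$. $\square$
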